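# Iteratively Reweighted Algorithms without the Kurdyka–Łojasiewicz Property: A Sharp Rank Threshold for Least Squares with Penalties of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence proofs for the proximal linearized iteratively reweighted algorithms rest on the Kurdyka–Łojasiewicz property. We study how far this hypothesis can be removed for the objective $\frac12\|Ax-b\|^2+\frac\beta2\|x\|^2+\sum_i h(|x_i|)$. The penalty $h$ is smooth, nondecreasing and *of finite order*, meaning that $h''+\beta$ has no zero of infinite order. If $\operatorname{rank}A\le2$, every bounded sequence satisfying the sufficient decrease and relative error conditions converges. This fails at rank three. Let $h_0$ be an analytic penalty with positive first derivative and negative second derivative in $t$ or in $t^2$, and let $h_0''+\beta$ change sign. For every $p$, there is a matrix with three rows for which arbitrarily $C^p$-small perturbations of $h_0$, still of finite order, produce bounded nonconvergent iterates. For $p=2$, a $3\times6$ matrix suffices, and convergence fails from an open set of starting points. At rank two, the finite order assumption cannot be dropped.

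**Keywords:** iteratively reweighted algorithm; penalized least squares; Kurdyka–Łojasiewicz property; ridge function; counterexample

**MSC:** 65K10; 65K05; 90C26

## 1. Introduction

This paper concerns the penalized least squares problem

$$\min_{x\in\mathbb R^n}F(x):=\frac12\|Ax-b\|^2+\frac\beta2\|x\|^2+\sum_{i=1}^n h(|x_i|),\tag{1}$$

where $\beta\ge0$ and the penalty $h$ is nondecreasing and smooth ($C^\infty$) on $[0,\infty)$. We put $H(t)=h(t)+\frac\beta2t^2$. The penalty is *of finite order* if every zero of $H''$ in $[0,\infty)$ has finite order. Examples from compressive sensing are

$$\log(1+\rho t),\qquad \frac{t}{1+\rho t},\qquad \frac1{2\rho}\log(1+\rho t^2).$$

The condition is much weaker than analyticity. For instance, it holds whenever $H''$ has no zeros.

Yeo and Kang [1], extending Ochs et al. [2], solve such problems by the proximal linearized iteratively reweighted $\ell_1$ and least squares algorithms (PL-IRL1 and PL-IRLS). They prove convergence within the framework of [3], which needs the Kurdyka–Łojasiewicz (KL) property. Related analyses [4,5] also rely on KL inequalities. The algorithms themselves only need sign conditions on the derivatives of $h$.

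For general smooth functions, a hypothesis of this kind is necessary. Gradient curves can spiral onto a circle [6,7], even for Gevrey functions [8], and Besançon and Le [9] recently gave an example for discrete iterations. Poláčik and Rybakowski [10] obtained nonconvergent trajectories for heat equations with a space-dependent nonlinearity. None of these examples has the form (1), where finitely many variables are coupled only through a quadratic function and the remaining nonlinearity is one function of one variable. On the positive side, convergence is classical when the Hessian has at most a one-dimensional kernel [11].

We show that, for penalties of finite order, the rank of $A$ decides whether the KL hypothesis can be deleted.

- If $\operatorname{rank}A\le2$, every bounded sequence satisfying the sufficient decrease and relative error conditions converges, for any number of variables (Theorem 1).
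- At rank three, convergence fails for penalties arbitrarily $C^p$-close to $h_0$, for every $p$. Here $h_0$ is any analytic penalty of one of the two types in Section 2.2 such that $h_0''+\beta$ changes sign (Theorem 2). This includes the Cauchy penalty with the value of $\beta$ used in [1]. If $h_0''+\beta<0$ everywhere, we obtain the result for $p=2$.

Section 2 collects the tools and recalls the algorithms. Section 3 proves the convergence theorem. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Background

### 2.1. Mathematical Preliminary

The letter $C$ denotes constants that may change from line to line. The *slope* of $\Phi$ at $x$ is $\operatorname{dist}(0,\partial\Phi(x))$, where $\partial$ is the limiting subdifferential. A smooth function is *flat* on a set if all its derivatives of positive order vanish there.

A *continuum* is a compact connected set with more than one point. Every open set that meets a continuum contains a subcontinuum of it [12, Chapter 5]. We call the passage to a subcontinuum *shrinking*.

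Let $\Phi(u,v)$ be smooth near a point where $\nabla_v\Phi=0$ and $\nabla^2_{vv}\Phi$ is invertible. To *eliminate* $v$ is to solve $\nabla_v\Phi(u,v(u))=0$ locally and form $\varphi(u)=\Phi(u,v(u))$.

**Lemma 1.** *Near the given point,*

$$\|v-v(u)\|+\|\nabla\varphi(u)\|\le C\|\nabla\Phi(u,v)\|,\qquad|\Phi(u,v)-\varphi(u)|\le C\|\nabla\Phi(u,v)\|^2.\tag{2}$$

*The neighborhood and constant are uniform over families that are bounded in $C^3$ and have a common 2-jet at the point. At that point, $\nabla^2\Phi$ is congruent to $\operatorname{diag}(\nabla^2\varphi,\nabla^2_{vv}\Phi)$, and projection onto $u$ maps $\ker\nabla^2\Phi$ isomorphically onto $\ker\nabla^2\varphi$.*

**Proof.** The inverse function theorem gives $\|v-v(u)\|\le C\|\nabla_v\Phi\|$, and Taylor's formula then gives (2). The last statement holds because $\nabla^2\varphi$ is a Schur complement. ∎

For $\Phi(x)=\frac12\|Ax-b\|^2+\sum_iH_i(x_i)$, with $A_i$ the columns of $A$, we use the Lagrangian

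$$\mathcal L(x,y)=\sum_i\big(H_i(x_i)-x_i\langle A_i,y\rangle\big)+\langle b,y\rangle-\frac12\|y\|^2.\tag{3}$$

Eliminating $y$ returns $\Phi$. At $y(x)=b-Ax$ we have $\mathcal L=\Phi$ and $\nabla\mathcal L=(\nabla\Phi,0)$.

### 2.2. Proximal Linearized Iteratively Reweighted Algorithms

A penalty has *type I* if $h'>0$ and $h''<0$ on $(0,\infty)$. It has *type II* if $h'(0)=0$ and the weight $w(t)=h'(t)/t$ satisfies $w>0$ and $w'<0$ on $(0,\infty)$. For $\alpha>\|A\|^2/2$, the algorithms of [1] read

$$x^{k+1}=\arg\min_x\ \langle A^T(Ax^k-b),x\rangle+\frac\beta2\|x\|^2+Q_k(x)+\frac\alpha2\|x-x^k\|^2.\tag{4}$$

Here $Q_k(x)=\sum_ih'(|x_i^k|)|x_i|$ for type I (PL-IRL1), and $Q_k(x)=\frac12\sum_iw(|x_i^k|)x_i^2$ for type II (PL-IRLS).

Write $d_k=\|x^k-x^{k-1}\|$. We use three hypotheses, with positive constants.

- **(H1) Sufficient decrease:** $F(x^k)+C_1d_k^2\le F(x^{k-1})$.
- **(H2) Relative error:** $\operatorname{dist}(0,\partial F(x^k))\le C_2d_k$.
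- **(H3) Step bound:** $d_{k+1}\le C_3\operatorname{dist}(0,\partial F(x^k))$.

Iteration (4) satisfies (H1), and it satisfies (H2) uniformly on bounded sets. These are Propositions 4 and 5 of [1], whose proofs do not use the KL property. It also satisfies (H3) with $C_3=1/\alpha$, because the function minimized in (4) is $\alpha$-strongly convex and has subdifferential $\partial F(x^k)$ at $x^k$.

## 3. Convergence for Rank at Most Two

### 3.1. A Substitute for the KL Property

**Definition 1.** For a closed ball $U$ centered at $\bar x$, let $V(\epsilon)$ be the set of values of $\Phi$ at the points of $U$ with slope at most $\epsilon$. We call $\Phi$ *thin* at $\bar x$ if there are such a ball, constants $C,\nu>0$, and finitely many smooth functions $\ell:[-1,1]\to\mathbb R$ with the following property. For small $\epsilon$, each $v\in V(\epsilon)$ satisfies, for some $\ell$ and $u$,

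$$|v-\ell(u)|\le C\epsilon^{1+\nu},\qquad|\ell'(u)|\le C\epsilon.\tag{5}$$

The thin points form an open set. A smooth function is thin at noncritical points, and at points near which $|\Phi-\Phi(\bar x)|\le C\|\nabla\Phi\|^{1+\nu}$. A smooth function of a single coordinate is thin everywhere.

The definition also gives a *transfer rule*. Let finitely many functions $\Phi_j$ be thin at points $\bar x_j$. Suppose that for each $x$ near $\bar x$ with slope at most $\epsilon$, some $\Phi_j$ has a point of slope $O(\epsilon)$ and value $\Phi(x)+O(\epsilon^{1+\nu})$, and that this point approaches $\bar x_j$ as $x\to\bar x$. Then $\Phi$ is thin at $\bar x$.

The next proof combines two known ideas: integrability of the inverse slope over the levels [13], and Yomdin's estimate of near-critical values by Taylor polynomials [14].

**Proposition 1.** *A bounded sequence satisfying (H1) and (H2) converges if $F$ is thin at one of its cluster points.*

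**Proof.** Fix an integer $N>1/\nu$. For each $\ell$, cut $[-1,1]$ into $O(\epsilon^{-1/N})$ pieces on which $\ell'$ is within $\epsilon$ of a polynomial of degree less than $N$. Then $\{|\ell'|\le C\epsilon\}$ is covered by $O(\epsilon^{-1/N})$ nonoverlapping intervals on which $|\ell'|\le(C+2)\epsilon$. By (5),

$$\operatorname{meas}V(\epsilon)\le\sum_\ell\int_{\{|\ell'|\le(C+2)\epsilon\}}|\ell'(u)|\,du+O(\epsilon^{1+\nu-1/N}).$$

Tonelli's theorem shows that, for small $\epsilon_0$, the function

$$\mu(v)=\int_0^{\epsilon_0}\mathbf 1_{V(\epsilon)}(v)\,\epsilon^{-2}\,d\epsilon$$

is integrable on $\mathbb R$. Moreover, $\mu\ge1/(2\epsilon)$ on $V(\epsilon)$ for $\epsilon\le\epsilon_0/2$.

Write $F=F_1+P$, where $P=h'(0)\|\cdot\|_1$ and $\nabla F_1$ is locally Lipschitz. Take $\xi^k\in\partial F(x^k)$ with $\|\xi^k\|\le C_2d_k$, and put $z^k=x^k+\xi^k-\nabla F_1(x^k)$. Then $x^k=\operatorname{prox}_P(z^k)$.

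As $z$ runs through $[z^k,z^{k+1}]$, the point $x=\operatorname{prox}_P(z)$ moves continuously from $x^k$ to $x^{k+1}$, and $z-x+\nabla F_1(x)\in\partial F(x)$. Since the proximal map is nonexpansive, the slope and $\|x-x^k\|$ are at most $C(d_k+d_{k+1})$ along this path.

By (H1), $d_k\to0$. Hence, if $k$ is large and $x^k$ lies in the ball concentric with $U$ of half the radius,

$$[F(x^{k+1}),F(x^k)]\subset V\big(C(d_k+d_{k+1})\big).$$

Let $m_k$ be the integral of $\mu$ over $[F(x^{k+1}),F(x^k)]$, so that $\sum m_k<\infty$. For these $k$, (H1) gives $d_{k+1}^2\le Cm_k(d_k+d_{k+1})$, and therefore

$$d_{k+1}\le Cm_k+\tfrac14(d_k+d_{k+1}).$$

Start at a late iterate close to the cluster point and sum this inequality. By induction, the sequence stays in the smaller ball and has finite length. ∎

### 3.2. Convergence Analysis

**Lemma 2.** *Let $D$ be smooth on an open disc in $\mathbb R^2$, and let $\Gamma$ be a continuum in the disc.*

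1. *If $D$ is not flat on $\Gamma$, then $\Gamma$ contains a thin point of $D$.*
2. *Suppose that $D$ is flat on $\Gamma$ and equals a polynomial plus a finite sum of smooth ridge functions $g_j(\langle v_j,y\rangle)$. If no $\langle v_j,\cdot\rangle$ is constant on a subcontinuum of $\Gamma$, then $D$ is constant near some point of $\Gamma$.*

**Proof.** (1) Let $m\ge1$ be the least order of a derivative that does not vanish identically on $\Gamma$. If $m=1$, there is a noncritical point.

Otherwise, a derivative of order $m-1$ vanishes on $\Gamma$ and, after shrinking, has nonzero gradient there. Shrinking again, we may assume that $\Gamma$ is an arc of $\{s=0\}$ in smooth coordinates $(t,s)$. Near an interior point of the arc, $D=c+s^mR(t,s)$ with $R\ne0$. Thus $|D-c|\le C\|\nabla D\|^{m/(m-1)}$.

(2) Merge the terms with parallel directions. For large $N$, the operator $\partial_{v_j}^N\prod_{i\ne j}\partial_{v_i^\perp}$ sends $D$ to a nonzero multiple of a derivative of $g_j$. Hence $g_j$ is a polynomial on the interval $I_j=\langle v_j,\Gamma\rangle$.

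Shrinking once for each $j$ gives a point $y\in\Gamma$ with $\langle v_j,y\rangle\in\operatorname{int}I_j$ for all $j$. Near $y$, the function $D$ is a polynomial that is flat at $y$, so it is constant. ∎

**Proposition 2.** *Let $\Phi(x)=\frac12\|Ax-b\|^2+\sum_iH_i(x_i)$ on an open box, where $\operatorname{rank}A\le2$, the $H_i$ are smooth, and all zeros of $H_i''$ have finite order. Then every continuum $\Omega$ in the box contains a thin point of $\Phi$.*

**Proof.** We may assume that $\Omega$ consists of critical points and that $A$ has two rows. On $\Omega$ we have $H_i'(x_i)=\langle A_i,y(x)\rangle$. Since $H_i'$ is constant on no interval, $x_i$ is constant on a subcontinuum exactly when $\langle A_i,y(x)\rangle$ is. In particular, $y$ is nonconstant on every subcontinuum.

If $A_i=0$, then $x_i$ is a decoupled variable with a constant value $\bar x_i$ on $\Omega$. Near that value, $|H_i-H_i(\bar x_i)|\le C|H_i'|^{1+\nu}$. The transfer rule lets us discard such variables. After shrinking, for each remaining $i$, either $x_i$ is constant on $\Omega$ or $H_i''(x_i)\ne0$ throughout $\Omega$. Put $\Gamma=y(\Omega)$.

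*Case 1: $y$ maps no subcontinuum into a line.* Then no $x_i$ is constant, so we can eliminate $x$ from (3) near a point of $\Omega$. The result $D(y)$ is a quadratic polynomial plus a sum of ridge functions. After shrinking, $y:\Omega\to\Gamma$ is a homeomorphism, so no subcontinuum of $\Gamma$ lies in a line. Lemma 2 gives a thin point of $D$ on $\Gamma$, and (2) transfers it to $\Phi$.

*Case 2: after shrinking, $\Gamma$ is a segment.* Choose affine coordinates $(t,s)$ for $y$ with $\Gamma\subset\{s=0\}$. Let $I$ index the columns orthogonal to $\Gamma$. For $i\in I$, the variable $x_i$ has a constant value $\bar x_i$ on $\Omega$, and we put $z_i=x_i-\bar x_i$. Eliminate the other $x_i$ and shrink $\Omega$ accordingly. This gives

$$M(t,s,z)=G(t,s)+\sum_{i\in I}\big(\theta_i(z_i)-c_isz_i\big),\tag{6}$$

where $c_i\ne0$ and $\theta_i(0)=\theta_i'(0)=0$. The function $G$ is a quadratic polynomial plus ridge functions whose arguments vary along $\Gamma$. On $\Gamma$, it has a constant value $G_0$ and zero gradient.

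By the finite order assumption, $\theta_i'=\pm\varphi_i^{q_i}$ for an integer $q_i\ge1$ and a local diffeomorphism $\varphi_i$ fixing $0$. Let $N=\prod_{i\in I}q_i$. For $s=\pm u^N$ with $u>0$, the small solutions of $\theta_i'(z_i)=c_is$ have the form

$$z_i(u)=\varphi_i^{-1}(\gamma_iu^{N/q_i}),$$

with at most two choices of the constant $\gamma_i$. Substitution in (6) gives finitely many functions

$$M_j(t,u)=G(t,\pm u^N)+\ell_j(u),$$

which are smooth across $u=0$.

There is an interior point $(t_0,0)$ of $\Gamma$ at which all $M_j$ are thin. Indeed, if $\partial_tG$ is flat on $\Gamma$, Lemma 2(2) shows that it vanishes near such a point. There each $M_j$ depends on $u$ alone. Otherwise, some $\partial_s^m\partial_tG$ has no zero on a subsegment, and neither has $\partial_u^{mN}\partial_tM_j$. We then apply Lemma 2(1) and shrink, once for each $j$.

It remains to transfer thinness to $M$. Let $(t,s,z)$ be near $(t_0,0,0)$ with $\|\nabla M\|\le\epsilon$. Fix $C_0>0$ with $C_0|c_i|\ge2$ for all $i\in I$.

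If $|s|\le C_0\epsilon$, then $|\theta_i'(z_i)|\le C\epsilon$ and $|z_i|\le C\epsilon^{1/N}$. Hence $|M-G_0|\le C\epsilon^{1+1/N}$, and we compare $M$ with the constant function $G_0$.

If $|s|>C_0\epsilon$, then $\theta_i'(z_i)=c_is(1+\eta_i)$ with $|\eta_i|\le\epsilon/|c_is|\le\frac12$. Put $u=|s|^{1/N}$ and choose the solutions with $\varphi_i(z_i(u))=\varphi_i(z_i)(1+\eta_i)^{-1/q_i}$. Then

$$|z_i-z_i(u)|\le C\epsilon|s|^{1/N-1}.$$

Between $z_i$ and $z_i(u)$, the function $\theta_i'$ is monotone, so $|\theta_i'-c_is|\le\epsilon$ there. For the corresponding $j$,

$$|M-M_j|\le C\epsilon^2|s|^{1/N-1}\le C\epsilon^{1+1/N},\qquad|\partial_tM_j|\le\epsilon,$$

$$|\partial_uM_j|=N|s|^{1-1/N}\Big|\partial_sG-\sum_{i\in I}c_iz_i(u)\Big|\le C\epsilon.$$

Thus $M$ is thin at $(t_0,0,0)$, and (2) transfers this to $\Phi$. ∎

**Theorem 1.** *In problem (1), let $h$ be of finite order and let $\operatorname{rank}A\le2$. Then every bounded sequence satisfying (H1) and (H2) converges to a critical point of $F$. For penalties of type I or II, this applies to every bounded sequence generated by (4).*

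**Proof.** Suppose that the sequence does not converge. Since $d_k\to0$, its cluster set $\Omega$ is a continuum. Shrink $\Omega$ around a point with maximal support, so that its points have a common sign pattern.

Extend $H$ smoothly a little to the left of $0$, without creating zeros of $H''$. For each sign pattern $\zeta$ that agrees with the common one on its support, define

$$\Phi_\zeta(x)=\tfrac12\|Ax-b\|^2+\sum_iH(\zeta_ix_i)$$

near $\Omega$ in the subspace $\{x:x_i=0\text{ whenever }\zeta_i=0\}$. Applying Proposition 2 and shrinking once for each $\zeta$, we find $\bar x\in\Omega$ at which all $\Phi_\zeta$ are thin.

Every $x$ near $\bar x$ has one of these sign patterns $\zeta$. Then $F(x)=\Phi_\zeta(x)$, and $\|\nabla\Phi_\zeta(x)\|$ is at most the slope of $F$. Hence $F$ is thin at $\bar x$, contradicting Proposition 1. The limit is critical by (H2). ∎

**Remark 1.** The KL property can fail under these assumptions. Take $n=1$, $A=1$, $b=2$, $\beta=0$, and a penalty with $h''<0$ that equals $-\frac12(t-2)^2+\exp(-(t-1)^{-2})\sin\frac1{t-1}$ near $t=1$. Critical points with values above $F(1)$ then accumulate at $1$.

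## 4. Counterexamples and Discussion

As in [10], we embed a nonconvergent planar gradient system in a structured problem. Our planar function is a slalom course, with walls that can be passed only at alternating ends. Unlike the usual spirals, it is built from six ridge functions.

### 4.1. The Planar Model

Fix a smooth function $E:\mathbb R\to[-1,1]$ with $E(\sigma+2)=-E(\sigma)$, such that $E\ge0$ on $[0,2]$, $E=0$ on $[-\frac14,\frac14]$, and $E=1$ on $[\frac34,\frac54]$. For $s>0$, write $\sigma=1/s$ and

$$e(s)=\exp(-\sigma)E(\sigma),\qquad\omega(s)=\exp(-3\sigma).$$

Both functions are set to zero for $s\le0$. Let $\delta=1/400$, and let $\tau\in(0,1]$ be a small parameter. Put $\kappa(t)=\exp(-(|t|-\tau)^{-1/2})$ for $|t|>\tau$, and $\kappa(t)=0$ otherwise. Near $0$, define $\psi$ and $\chi$ by

$$\psi(0)=0,\qquad\psi'(s+e(s))=-e(s),\qquad\chi(s)=-\tfrac12e^2-\psi(s+e)+\tau|e|^3+\delta\tau\omega.$$

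All these functions are smooth, flat at $0$, and bounded in every $C^p$ uniformly in $\tau$. Set

$$\Psi(t,s,\lambda)=\tfrac12\lambda^2+t\lambda^3+\psi(s+\lambda)+\chi(s)+\kappa(t).\tag{7}$$

Finally, let $\Sigma=[-\tau,\tau]\times\{0\}$ and $S_j=\{(t,s):s>0,\ |\sigma-j|\le\frac14\}$.

**Lemma 3.** *Eliminating $\lambda$ from $\Psi$, or from $\Psi+t\lambda^4R_0(t,\lambda)$ with $R_0$ smooth, gives*

$$\phi(t,s)=\kappa(t)+\delta\tau\omega+\tau|e|^3+te^3+e^4R(t,s)\tag{8}$$

*with $R$ smooth. For fixed small $\tau$, the following hold near $\Sigma$.*

1. *$\phi\ge\kappa+\frac12\delta\tau\omega$, and $\|\nabla\phi\|^2\le o(1)\,\phi$ as $(t,s)\to\Sigma$.*
2. *$\nabla\phi\ne0$ when $s>0$.*
3. *On $S_{2j+1}$, we have $\phi\ge(\tau+(-1)^jt)\,\omega$.*
4. *At points of $S_{2j}$ where $\|\nabla\phi\|=O(j^2\omega)$, we have $\phi=(\delta\tau+o(1))\,\omega$ as $j\to\infty$.*

**Proof.** The function $\lambda+\psi'(s+\lambda)$ equals $\lambda-e$ times a nonvanishing smooth function. Stationarity in $\lambda$ therefore says that $\lambda-e$ is a smooth multiple of $t\lambda^2$, and hence of $te^2$. Consequently $\partial_t(\phi-\kappa)$ equals $e^3$ plus a smooth multiple of $e^4$. At $t=0$ we have $\lambda=e$ and $\phi=\tau|e|^3+\delta\tau\omega$. Integration in $t$ gives (8).

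Statements 1 and 3 follow from (8), from $e^4=o(\omega)$, and from

$$\tau|e|^3+te^3\ge-(|t|-\tau)_+\,\omega,\qquad|\kappa'|=\tfrac12\kappa|\log\kappa|^3,\qquad\|\nabla\phi\|\le|\kappa'|+C\sigma^2\omega.$$

For statement 2, suppose first that $e(s)=0$. Then $\partial_s\phi=3\delta\tau\sigma^2\omega>0$. If $e(s)\ne0$ and $\partial_t\phi=0$, then $\kappa'(t)$ and $e$ have opposite signs. Hence $|t|>\tau$ and $\tau|e|^3+te^3=(\tau-|t|)|e|^3$. This gives $\partial_s\phi=(3\delta\tau+o(1))\sigma^2\omega>0$.

For statement 4, note that $\phi=\kappa+\delta\tau\omega$ on $S_{2j}$. The bound $\kappa|\log\kappa|^3=O(j^2\omega)$ forces $\kappa=o(\omega)$, because $x|\log x|^3$ increases near $0$ and $|\log\omega|\sim6j$. ∎

### 4.2. Realization by Penalized Least Squares

Fix $\beta\ge0$ and a penalty $h_0$ of type I or II that is real analytic on $[0,\infty)$. Put $H_0=h_0+\frac\beta2t^2$. A *$(p,\varepsilon)$-perturbation* is a smooth penalty $h$ of the same type such that $h-h_0$ has compact support in $(0,\infty)$ and $\|h-h_0\|_{C^p}<\varepsilon$.

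For $a>0$ with $H_0''(a)\ne0$, let $g_a(\xi)$ be obtained by eliminating $x$, near $a$, from $H_0(x)-H_0'(a)(1+\xi)x$. This is a rescaled local Legendre transform. Implicit differentiation gives

$$g_a^{(m)}(0)=-H_0'(a)^m\left[\Big(\frac1{H_0''(x)}\frac d{dx}\Big)^{m-1}x\right]_{x=a}.\tag{9}$$

**Lemma 4.** *Suppose that $H_0''$ changes sign at $a_0>0$, and let $I$ be a small punctured neighborhood of $a_0$. For $p\ge2$, every vector of $\mathbb R^{p-1}$ is a finite sum, with repetitions allowed, of vectors $J(a)=(g_a''(0),\dots,g_a^{(p)}(0))$ with $a\in I$.*

**Proof.** The zero $a_0$ has some odd order $q$, and $H_0'(a_0)>0$. As a function of $a$, expression (9) has a pole of order $(m-1)(q+1)-1$ for $m\ge2$. These orders are odd and distinct. Hence every nonzero linear functional is unbounded above and below on $J(I)$.

It follows that the vectors $J'(a)$ span $\mathbb R^{p-1}$. By the inverse function theorem, the set $\mathcal S$ of finite sums contains a ball $B(v_0,r)$.

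It also follows that finitely many vectors $J(a)$ positively span $\mathbb R^{p-1}$. Rounding coefficients shows that every vector lies within a fixed distance $R$ of $\mathcal S$.

Choose an integer $N>R/r$. Given $v$, write $v-Nv_0=v'+z$ with $v'\in\mathcal S$ and $\|z\|\le R$. Then $v=v'+N(v_0+z/N)\in\mathcal S$. ∎

**Definition 2.** Data $A,b$ and a family of penalties $h_\tau$ *realize $\phi$* at $x^*\in(0,\infty)^n$ if the following hold on a $\tau$-independent neighborhood of $(x^*,y^*)$, where $y^*=b-Ax^*$.

- The Lagrangians (3), with $H_i=h_\tau+\frac\beta2t^2$, are bounded in $C^3$. They are critical at $(x^*,y^*)$ and have a common 2-jet there.
- In fixed affine coordinates $(t,s,v)$ centered at that point, eliminating $v$ gives $F(x^*)+\phi(t,s)$, with $\phi$ as in (8).

**Proposition 3.** *Suppose that $H_0''$ changes sign at $a_0>0$.*

(a) *For every $p\ge2$, there are $n$, $A\in\mathbb R^{3\times n}$ and $b$ such that, for every $\varepsilon>0$, a family of $(p,\varepsilon)$-perturbations of finite order realizes $\phi$.*

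(b) *For $p=2$, one can have $n=6$ and $\nabla^2F(x^*)\succeq0$.*

(c) *For every $\varepsilon>0$, some $A\in\mathbb R^{2\times6}$, $b$ and family of $(2,\varepsilon)$-perturbations realize $\phi$.*

*If instead $H_0''<0$ on $(0,\infty)$, then (a) holds for $p=2$.*

**Proof.** Let $r=(t,s,\lambda)$, and consider the linear forms

$$L_1=t,\quad L_2=s,\quad L_3=s+\lambda,\quad L_4=\lambda+2t,\quad L_5=\lambda-3t,\quad L_6=\lambda-6t.$$

The function $\lambda^2$ is a combination of $L_4^2,L_5^2,L_6^2$, and

$$480\,t\lambda^3=27L_4^4-32L_5^4+5L_6^4-4320L_1^4.$$

Choose $r^*$ at which no $L_j$ vanishes, and rescale the forms so that $L_j(r^*)=1$. Then $\Psi=\sum_{j=1}^6\psi_j(L_j(r))$, where the Taylor series of $\psi_j$ at $0$ does not depend on $\tau$.

(a) *The penalty.* Choose six distinct points $a_1,\dots,a_6$ near $a_0$ at which $H_0''$ and $h_0''$ are nonzero. Put $\gamma_j=1$. By Lemma 4, there are finite lists $\mathcal P_j$ of points, closer to $a_0$ than all six, such that $G_j=g_{a_j}+\sum_{a\in\mathcal P_j}g_a$ satisfies

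$$\Delta_j(\xi):=\psi_j(\xi)+\tfrac12\gamma_j\xi^2-G_j(\xi)+G_j(0)+G_j'(0)\xi=O(\xi^{p+1}).\tag{10}$$

Near $a_j$, define $\widetilde H(x)$ by eliminating $\xi$ from

$$g_{a_j}(\xi)+\Delta_j(\xi)+H_0'(a_j)(1+\xi)x.$$

By Legendre duality, the transform of $\widetilde H$ is $g_{a_j}+\Delta_j$. By (10), $\widetilde H$ and $H_0$ have the same $p$-jet at $a_j$.

Multiply $\widetilde H-H_0$ by a cutoff at scale $\varrho$ that equals $1$ near $a_j$. The product has $C^p$ norm $O(\varrho)$, uniformly in $\tau$. Add the six products to $h_0$ to obtain $h_\tau$. For small $\varrho$, their supports are disjoint and avoid the lists $\mathcal P_j$. The type is preserved, and no zero of $H_0''$ is created or altered. Thus $h_\tau$ is a $(p,\varepsilon)$-perturbation of finite order.

*The data.* Let $x^*$ list, for each $j$, the point $a_j$ and the points of $\mathcal P_j$. We call these coordinates group $j$. Choose an invertible matrix $S$ with

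$$\|Sr\|^2=\sum_j\gamma_jL_j(r)^2.\tag{11}$$

For $i$ in group $j$, define the column $A_i$ by $\langle A_i,Sr\rangle=H_0'(x_i^*)L_j(r)$. Put $y^*=Sr^*$ and $b=y^*+Ax^*$.

For $y=y^*+Sr$, we have $\langle A_i,y\rangle=H_0'(x_i^*)(1+L_j(r))$. Hence $(x^*,y^*)$ is critical for (3). By (10) and (11), eliminating $x$ gives $\Psi(r)$ plus an affine function, which is constant by criticality. Eliminating $\lambda$ next gives $F(x^*)+\phi$.

(b) For $p=2$, relation (10) holds for arbitrary lists if we set $\gamma_j=G_j''(0)-\psi_j''(0)$. We only need the right side of (11) to be positive definite.

Take empty lists, and choose $a_4,a_5,a_6$ with $H_0''>0$. Then choose $a_1,a_2,a_3$ with $H_0''<0$, very close to $a_0$. Since $g_a''(0)=-H_0'(a)^2/H_0''(a)$, the numbers $\gamma_1,\gamma_2,\gamma_3$ are as large as we wish. The forms $L_1,L_2,L_3$ are independent, so (11) is positive definite.

We now count the negative eigenvalues of $\nabla^2\mathcal L$ with Lemma 1. Eliminating $x$ gives exactly three, because $\nabla^2\Psi(0)\succeq0$. Eliminating $y$ gives three plus the number for $\nabla^2F(x^*)$. Thus $\nabla^2F(x^*)\succeq0$.

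(c) Work with $r=(t,\mu)$ and the forms $L_1,L_4,L_5,L_6$, with $\mu$ in place of $\lambda$. Choose $r^*$ with second coordinate $H_0'(a_0)$. As in (b), four points near $a_0$ with $H_0''<0$ give four columns in $\mathbb R^2$ that produce the function $-\frac12\mu^2-t\mu^3+\kappa(t)$.

Since $H_0''(a_0)=0$, a $C^2$-small modification makes $H_0$ equal to its tangent line on a tiny interval around $a_0$. Take distinct $a_2,a_3$ inside this interval. Add cutoffs of the flat functions $\chi(a_2-x)$ and $\psi(x-a_3)$ near these points.

Append two variables $x_2=a_2-s$ and $x_3=a_3+s+\lambda$, with columns given by $\langle A_i,Sr\rangle=\mu$. Again put $b=y^*+Ax^*$. Eliminating the other four $x_i$ gives, up to a constant,

$$-\tfrac12\mu^2-t\mu^3-\mu\lambda+\psi(s+\lambda)+\chi(s)+\kappa(t).$$

The stationary $\mu$ equals $-\lambda$ plus a smooth multiple of $t\lambda^2$. Eliminating it gives $\Psi+t\lambda^4R_0(t,\lambda)$, and Lemma 3 applies.

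Finally, suppose that $H_0''<0$ everywhere, so that $g_a''(0)>0$. Take any six distinct points $a_j$, and let each list consist of many copies of a seventh point. Then all $\gamma_j=G_j''(0)-\psi_j''(0)$ are positive, and the construction in (a) works for $p=2$. ∎

### 4.3. Nonconvergence of the Iterates

Fix a realization. Write $F^*=F(x^*)$ and $K=\ker\nabla^2F(x^*)$, and let $\Pi$ be the orthogonal projection onto $K$. Let $\pi(x)$ be the $(t,s)$-coordinates of $(x,b-Ax)$, so that $\pi$ is affine. Let $X(u)$ be the $x$-component of $(u,v(u))$.

Since $\nabla^2\phi(0)=0$, Lemma 1 shows that the linear part of $\pi$ maps $K$ isomorphically onto $\mathbb R^2$. It also gives a closed ball $U\subset(0,\infty)^n$ around $x^*$, independent of $\tau$, on which, with $u=\pi(x)$,

$$\begin{gathered}\|x-X(u)\|+\|\nabla\phi(u)\|\le C\|\nabla F(x)\|,\qquad\|\nabla F(X(u))\|\le C\|\nabla\phi(u)\|,\\|F(x)-F^*-\phi(u)|\le C\|\nabla F(x)\|^2.\end{gathered}\tag{12}$$

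Expanding $\nabla F$ between $X(u)$ and $x$, and using $\Pi\nabla^2F(x^*)=0$, we obtain

$$\|\Pi\nabla F(x)\|\le C\|\nabla\phi(u)\|+C\|x-x^*\|\,\|\nabla F(x)\|.$$

Given $\theta>0$, we can therefore reduce $U$, independently of $\tau$, so that the cone condition

$$\|\Pi\nabla F(x)\|\ge\theta\|\nabla F(x)\|\tag{13}$$

implies $\|\nabla F(x)\|\le C\|\nabla\phi(u)\|$.

After $U$ has been chosen, we fix $\tau$ so small that $\mathcal A=X(\Sigma)$ lies in its interior. The set $\mathcal A$ is an arc of critical points with value $F^*$, and $\pi\circ X$ is the identity on $\Sigma$. By (12) and Lemma 3(1), as $x\to\mathcal A$ subject to (13),

$$\|\nabla F(x)\|^2\le o(1)\,\phi(u),\qquad F(x)-F^*=(1+o(1))\,\phi(u)\ge0.\tag{14}$$

Call $x\in U$ *$j$-good* if $\pi(x)=(t,s)\in S_{2j}$ and

$$F(x)-F^*<2\delta\tau\omega(s),\qquad\|\nabla F(x)\|^2<\omega(s).$$

**Proposition 4.** *Let $W\subset\mathbb R^n$ be such that $F\ge F^*$ at the points of $W$ near $\mathcal A$. Consider a sequence satisfying (H1)–(H3) such that $x^k\in W\cap U$ implies $x^{k+1}\in W$. Suppose that $x^0\in W$ is $j$-good, where $j$ is sufficiently large in terms of $F,W,C_1,C_2,C_3$. Then the sequence stays in $U$, and its cluster set is a nondegenerate subarc of $\mathcal A$. Hypothesis (H2) is needed only for steps within $U$.*

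**Proof.** Put $\eta=\exp(-6j)$. Below, the constants are independent of $j$ and $k$, and $o(1)$ refers to $j\to\infty$. We claim that, up to the first iterate with $s<1/(2j+3)$,

$$x^k\in W,\quad s>0,\quad\sum_{l\le k}d_l^2\le C\eta,\quad\|\nabla F(x^k)\|^2\le C\eta,\quad\operatorname{dist}(x^k,\mathcal A)=o(1).\tag{15}$$

For $k=0$, (8) and (12) give $\kappa(t)\le C\eta$, and (15) follows.

Suppose that (15) holds at $k$ with $s\ge1/(2j+3)$. By (H3), $d_{k+1}=O(\sqrt\eta)$. Thus $x^{k+1}$ lies in $W$, is near $\mathcal A$, and has $s>0$. In particular $F(x^{k+1})\ge F^*$. Summing (H1) from the start gives the bound on $\sum d_l^2$, and (H2) gives the gradient bound, both with constants that do not grow with $k$. Now (12) and Lemma 3(1) give $\kappa+\omega\le C\eta$ at $x^{k+1}$. Together with (12), this gives the distance bound and proves the claim.

The sequence must reach $s<1/(2j+3)$. Otherwise $d_k\to0$, so $\nabla\phi(\pi(x^k))\to0$, which contradicts Lemma 3(2) by compactness.

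It therefore crosses $S_{2j+1}$ and $S_{2j+2}$. These strips have width of order $j^{-2}$, whereas the steps are $O(\sqrt\eta)$. Each strip thus contains a run of iterates with $\sum d_k\ge j^{-2}/C$. Since $\sum d_k^2\le C\eta$, one of them has $d_k\le Cj^2\eta$. At that iterate, (H2) and (12) give

$$\|\nabla F\|+\|\nabla\phi\|\le Cj^2\eta,\qquad F-F^*=\phi+o(\eta).$$

By Lemma 3(4), the iterate selected in $S_{2j+2}$ is $(j+1)$-good. For the iterate selected in $S_{2j+1}$, Lemma 3(3) and $F(x^k)\le F(x^0)$ give

$$\tau+(-1)^jt\le2\delta\tau\exp(9/2)+o(1)<\tau/2.$$

Repeating the argument, we see that the sequence approaches $\mathcal A$ and visits both $\{t<-\tau/2\}$ and $\{t>\tau/2\}$ infinitely often. Its cluster set is connected because $d_k\to0$. ∎

**Theorem 2.** *Let $\beta\ge0$, and let $h_0$ be a penalty of type I or II that is real analytic on $[0,\infty)$. Suppose that $h_0''+\beta$ changes sign on $(0,\infty)$.*

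(a) *For every $p\ge2$, there are $n$, $A\in\mathbb R^{3\times n}$ and $b$ with the following property. For all $\varepsilon>0$ and $\alpha>\|A\|^2/2$, there is a $(p,\varepsilon)$-perturbation of finite order for which (4) has a bounded nonconvergent sequence.*

(b) *There are $A\in\mathbb R^{3\times6}$ and $b$ such that, for every $\varepsilon>0$, some $(2,\varepsilon)$-perturbation of finite order has the following property. For any $C_1,C_2,C_3$, there is a nonempty open set of starting points from which every sequence satisfying (H1)–(H3) is bounded and has a nondegenerate arc of local minimizers as its cluster set. Such an open set also exists for (4), for every $\alpha>\|A\|^2/2$.*

(c) *For every $\varepsilon>0$, there are $A\in\mathbb R^{2\times6}$ and $b$ such that, for every $\alpha>\|A\|^2/2$, iteration (4) has a bounded nonconvergent sequence for some $(2,\varepsilon)$-perturbation. By Theorem 1, this perturbation is not of finite order.*

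*If instead $h_0''+\beta<0$ on $(0,\infty)$, then (a) holds for $p=2$.*

**Proof.** In each case, take the corresponding realization from Proposition 3.

*Part (b).* Take $\theta=1$, and take $U$ so small that $\nabla^2F$ is uniformly positive definite on $K^\perp$. Near $x^*$, the set $W_0=\{x\in U:\nabla F(x)\in K\}$ is a smooth surface tangent to $K$. All points of $W_0$ satisfy (13).

For $x$ near $\mathcal A$, the minimizer $x'$ of $F$ on $(x+K^\perp)\cap U$ is within $C\|\nabla F(x)\|$ of $x$. It is therefore interior and belongs to $W_0$. By (14), $F(x)\ge F(x')\ge F^*$. Hence $\mathcal A$ consists of local minimizers.

For large $j$, there is a point of $W_0$ near $x^*$ with $\pi(x)=(0,1/(2j))$. By (14), this point and all nearby points are $j$-good. Proposition 4 applies with $W=\mathbb R^n$.

*The remaining statements.* Near $x^*$, iteration (4) is the map

$$T(x)=x-B(x)^{-1}\nabla F(x),$$

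where $B=(\alpha+\beta)I$ for type I and $B=(\alpha+\beta)I+\operatorname{diag}(w(x_i))$ for type II. We have $h''<0$ or $h''<w$, respectively, so $\nabla^2F(x^*)\prec2B(x^*)$. Thus $\Lambda=DT(x^*)$ is diagonalizable with real eigenvalues greater than $-1$. Its eigenspace for $1$ is $K$.

We use the classical Lyapunov–Perron construction of a center manifold. Write $T(x^*+z)=x^*+\Lambda z+\mathcal R(z)$ on $U$. Extend $\mathcal R$ to $\mathbb R^n$ by composing it with the projection onto $U-x^*$. Its Lipschitz constant tends to zero with the radius of $U$, uniformly in $\tau$.

Choose $\gamma>1$ so that no eigenvalue other than $1$ has modulus in $[1/\gamma,\gamma]$. Consider two-sided sequences with the norm $\sup_k\gamma^{-|k|}\|z^k\|$. In this space, the linear equation $z^{k+1}=\Lambda z^k+f^k$, with prescribed spectral component of $z^0$ in $K$, has a unique solution that depends boundedly on the data.

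The contraction principle then gives, for each such component, a unique solution with $f^k=\mathcal R(z^k)$. The points $x^*+z^0$ form a graph $W$ over $K$ through $x^*$, with Lipschitz constant $O(\operatorname{Lip}\mathcal R)$. Shifting a solution shows that $T(W\cap U)\subset W$.

For $x\in W\cap U$, the vector $B(x)^{-1}\nabla F(x)$ is a chord of $W$. If it is nonzero, it makes a small angle with $K$, while its angle with $\nabla F(x)$ is bounded away from a right angle. Hence (13) holds on $W\cap U$, with $\theta$ independent of $\tau$ and of the small radius of $U$.

Fix $U$ and then $\tau$ as above. By (14), $F\ge F^*$ on $W$ near $\mathcal A$. Since $W$ has a small Lipschitz constant, $\pi:W\to\mathbb R^2$ is a homeomorphism. By (14), the point of $W$ with $\pi(x)=(0,1/(2j))$ is $j$-good for large $j$. Proposition 4 completes the proof. ∎

### 4.4. Consequences for the Compressive Sensing Models

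Model (20) of [1] uses $h_0(t)=\frac1{2\rho}\log(1+\rho t^2)$, which has type II. Its second derivative $(1-\rho t^2)/(1+\rho t^2)^2$ has range $[-\frac18,1]$. Theorem 2 therefore applies for $0\le\beta<\frac18$, which includes the value $\beta=0.001$ used there. In parts (a) and (b), the perturbed objective remains coercive. For small $\varepsilon$, the penalty also keeps the convex–concave shape required by Algorithm 4 of [1].

For this penalty, the zeros of $h_0''+\beta$ are simple. Sufficiently $C^3$-small perturbations supported in a fixed compact set are thus of finite order. By Theorem 1, they preserve convergence at rank two. At rank three, no finite order of closeness does so.

Models (14) and (15) of [1] use the type I penalties $\log(1+\rho t)$ and $t/(1+\rho t)$. In problem (1), all of Theorem 2 applies to them for $0<\beta<\rho^2$ and $0<\beta<2\rho$, respectively. The perturbations in part (a) are supported in a compact set independent of $\varepsilon$. For these $\beta$, no finite number of the inequalities $(-1)^{m-1}h^{(m)}>0$ can therefore replace the KL hypothesis. For $\beta=0$, the last statement of Theorem 2 still gives failure at rank three.

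## 5. Conclusions

For penalized least squares with a smooth penalty of finite order, bounded PL-IRL1 and PL-IRLS sequences converge without the KL hypothesis when $\operatorname{rank}A\le2$. Neither the rank bound nor the finite order assumption can be dropped. At rank three, counterexamples lie arbitrarily $C^p$-close, for every $p$, to any analytic penalty of type I or II for which $h_0''+\beta$ changes sign.

Two questions remain. When $h_0''+\beta<0$ everywhere, our examples are only $C^2$-close to $h_0$, and we do not know the rank threshold for closer perturbations. We also obtain failure from an open set only for $p=2$, and we do not know whether this extends to higher $p$ for the Cauchy penalty at rank three.

## References

1. Yeo, J.; Kang, M. Proximal linearized iteratively reweighted algorithms for nonconvex and nonsmooth optimization problem. *Axioms* **2022**, *11*, 201.
2. Ochs, P.; Dosovitskiy, A.; Brox, T.; Pock, T. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM J. Imaging Sci.* **2015**, *8*, 331–372.
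3. Attouch, H.; Bolte, J.; Svaiter, B.F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **2013**, *137*, 91–129.
4. Bolte, J.; Pauwels, E. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. arXiv:1409.8147.
5. Yu, P.; Pong, T.K. Iteratively reweighted $\ell_1$ algorithms with extrapolation. arXiv:1710.07886.
6. Palis, J.; de Melo, W. *Geometric Theory of Dynamical Systems*; Springer: New York, NY, USA, 1982.
7. Absil, P.-A.; Mahony, R.; Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **2005**, *16*, 531–547.
8. Haraux, A.; Jendoubi, M.A. The convergence problem for dissipative autonomous systems: Classical methods and recent advances. arXiv:1502.06841.
9. Besançon, M.; Le, T.Q. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482.
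10. Poláčik, P.; Rybakowski, K.P. Nonconvergent bounded trajectories in semilinear heat equations. *J. Differ. Equ.* **1996**, *124*, 472–494.
11. Hale, J.K.; Raugel, G. Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.* **1992**, *43*, 63–124.
12. Nadler, S.B., Jr. *Continuum Theory: An Introduction*; Marcel Dekker: New York, NY, USA, 1992.
13. Bolte, J.; Daniilidis, A.; Ley, O.; Mazet, L. Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Trans. Am. Math. Soc.* **2010**, *362*, 3319–3363.
14. Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* **1983**, *264*, 495–515.
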